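\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\hV}{\widehat V}
\newcommand{\hU}{\widehat U}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{Sharp training error bounds for the deep learning solution of path-dependent partial differential equations}
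\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The deep learning scheme of Nguwi and Privault for fully nonlinear path-dependent PDEs is known to converge when its training error $\eps$ is exponentially small in the number $N$ of time steps. We show that this requirement is necessary for arbitrary networks, and we determine how far it can be relaxed when their Lipschitz constants stay bounded. For the supremum norm on paths, $\log(1/\eps)\gg\sqrt N$ implies uniform convergence on compact sets. For an $L^p$ norm and bounded, uniformly elliptic coefficients, $\sqrt N$ is replaced by $N^{(p-2)/(2p-2)}$ if $p>2$, and a polynomially small training error suffices if $p<2$. For $p\neq2$ the underlying error bounds are optimal up to constants, and no other training distribution fixed in advance improves them. The proof rests on a maximum principle on path space.
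\end{abstract}

\section{Introduction}

We consider fully nonlinear path-dependent partial differential equations (PPDEs)
\begin{equation}\label{ppde}
\begin{cases}
\displaystyle \partial_tu+b\cdot\partial_\omega u+\frac12\sigma\sigma^\top:\partial^2_{\omega\omega}u
+F\big(\cdot,u,\sigma^\top\partial_\omega u,\sigma^\top\partial^2_{\omega\omega}u\,\sigma\big)=0,\\[2mm]
u(T,\omega)=g(\omega),
\end{cases}
\end{equation}
in which $\omega$ is a continuous path in $\R^d$ and the derivatives originate in the functional It\^o calculus of \citet{dupire}. These equations describe the values of non-Markovian control problems and games. They go back to \citet{peng}, and their viscosity theory is developed in \citet{etz}.

\medskip

\citet{rentan} proved that the probabilistic scheme of \citet{ftw} converges for \eqref{ppde}. \citet{np} implemented this scheme by fitting neural networks to its conditional expectations. Let $h=T/N$ be the time step, and let the \emph{training error} $\eps$ be the sum of the mean square errors of the $N$ fits. Their Proposition~4.2 bounds the mean square distance between the network solution $\hV$ and the exact solution $u^h$ of the scheme by
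\begin{equation}\label{old}
32(1+K^2h^2)\frac{L^N-1}{L-1}\,\eps,\qquad L=32\big(1+K^2h^2+K^2hd+K^2d(d+1)\big),
\end{equation}
where $K$ is the Lipschitz constant of $F$. Their Theorem~4.4 deduces that suitable networks approximate $u$ at the initial point. The bound \eqref{old} is informative only if $\eps$ is exponentially small in $N$.

\medskip

For semilinear PDEs, bounds with polynomial dependence on $N$ are available; see \citet{hpw}, \citet{hjl}, and \citet{gpw}, where Lipschitz networks are used. Population loss bounds for fully nonlinear PDEs on $\R^d$ have recently been given by \citet{zl}. The fully nonlinear path-dependent case has a difficulty of its own. Errors are measured under one volatility but propagate under others, and the corresponding laws of the path become mutually singular as $N\to\infty$. The concentrability coefficients used for fitted value iteration by \citet{ms} therefore grow exponentially; see also \citet{hck} for a smoothed form of such coverage conditions. We know of no earlier subexponential result in this case.

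\medskip

In this paper, we first replace the constants in \eqref{old} by the best possible ones, which do not involve $d$, see Propositions~\ref{general} and~\ref{linear}. The growth remains exponential, so some information on the networks is needed. The functions $u^h$ are Lipschitz in the path uniformly in $N$, and we ask the same of $\hV$. This can be achieved together with an arbitrarily small training error.

Our main result, Theorem~\ref{main}, concerns data and networks that are Lipschitz with respect to the current position and the $L^p$ norm of the past. If $b,\sigma,\sigma^{-1}$ are bounded and $k=\log(1/\eps)\geq C\log(2N)$, it bounds the $L^2$ distance between $\hV$ and $u^h$ by a constant multiple of
\begin{equation}\label{Phi}
\Phi_p(N,k):=\frac1{\sqrt k}\times
\begin{cases}
1,&1\le p<2,\\
\big(\log(2+N/k)\big)^{3/2},&p=2,\\
(1+N/k)^{1/2-1/p},&2<p\le\infty.
\end{cases}
\end{equation}
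This leads to the following conditions for convergence.
\begin{center}
\begin{tabular}{|l|l|}
\hline
Networks & Sufficient size of $\log(1/\eps)$\\
\hline
Arbitrary, by \eqref{old} & $\geq CN$\\
Lipschitz, $p=\infty$ & $\gg\sqrt N$\\
Lipschitz, $2<p<\infty$ & $\gg N^{(p-2)/(2p-2)}$\\
Lipschitz, $p=2$ & $\gg(\log N)^3$\\
Lipschitz, $1\le p<2$ & $\geq C\log N$\\
\hline
\end{tabular}
\end{center}
In the Lipschitz cases the convergence to $u$ is uniform on compact sets of paths, although all training paths start from one point (Theorem~\ref{conv}). For $p=\infty$ it requires no bound on $b,\sigma,\sigma^{-1}$. The last row covers data that depend on the current position and on the time integral of the path.

Theorem~\ref{lower} gives a matching lower bound for every $p\ne2$, valid for all training distributions. At $p=2$ a logarithmic gap remains. As in \citet{np}, $\eps$ is a population quantity, and we do not estimate network sizes, sample sizes or the time discretization error.

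\medskip

The plan of the paper is the following. Section~\ref{s2} contains the assumptions, and Section~\ref{s3} describes the probabilistic scheme. The maximum principle is proved in Section~\ref{s4} and applied to the deep learning algorithm in Section~\ref{s5}. The examples of Section~\ref{s6} show optimality. Four technical lemmas are proved in the appendix.

\section{Path-dependent PDEs}\label{s2}

After a translation, the initial point is $0$. Let $\Omega$ be the space of continuous paths $\omega:[0,T]\to\R^d$ with $\omega_0=0$, with the supremum norm. We give $\Theta=[0,T]\times\Omega$ the pseudometric $|t-t'|+\sup_s|\omega_{t\wedge s}-\omega'_{t'\wedge s}|$. We write $|\cdot|$ for Euclidean and Frobenius norms, $\mathbb S^d$ for the symmetric matrices, and $\underline\sigma$ for the smallest singular value of $\sigma$. Fix $p\in[1,\infty]$ and let
\[
\|\omega\|_{p,t}:=\max\Big\{|\omega_t|,\Big(\frac1T\int_0^t|\omega_s|^pds\Big)^{1/p}\Big\},\qquad
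\|\omega\|_{\infty,t}:=\sup_{s\le t}|\omega_s|.
\]
These seminorms increase with $p$. Distances of this type are used in the comparison theorem of \citet{rtz}. The following conditions hold throughout.

\begin{assumption}\label{A}
There are constants $K\ge1$ and $K_0,K_1,K_2\in[0,K]$ such that:
\begin{enumerate}[i)]
\item $\sigma(t,\omega)\in\mathbb S^d$ is invertible, and both $\psi=b$ and $\psi=\sigma$ satisfy $|\psi(0,0)|\le K$ and, for $s\le t$,
\[
|\psi(t,\omega)-\psi(t,\omega')|\le K\|\omega-\omega'\|_{p,t},\qquad
|\psi(t,\omega_{s\wedge\cdot})-\psi(s,\omega)|\le K\sqrt{t-s}.
\]
\item $|g|\le K$ and $|g(\omega)-g(\omega')|\le K\|\omega-\omega'\|_{p,T}$.
\item $F$ is continuous, $|F(\cdot,0,0,0)|\le K$, and
\begin{multline*}
|F(t,\omega,y,z,\gamma)-F(t,\omega',y',z',\gamma')|\\
\le K\|\omega-\omega'\|_{p,t}+K_0|y-y'|+K_1|z-z'|+K_2|\gamma-\gamma'|.
\end{multline*}
\item For every $(t,\omega)$ and almost every $(y,z,\gamma)$ we have $F_\gamma\ge0$, $\tr F_\gamma\le1$ and $F_zF_z^\top\le KF_\gamma$.
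\end{enumerate}
\end{assumption}

No convexity is assumed. The case $p=\infty$ is the weakest, and is the setting of \citet{np} up to the form of the monotonicity condition iv). We state that condition in the form used in the proofs of Lemmas~3.12 and~3.14 of \citet{ftw}. The inequality $F_\gamma\le I_d$ printed in \citet{np} agrees with $\tr F_\gamma\le1$ for $d=1$, but does not ensure monotonicity for $d\ge2$. The next assumption is used only where stated.

\begin{assumption}\label{B}
We have $|b|\le K$, $|\sigma|\le K$ and $\underline\sigma\ge1/K$ on $\Theta$.
\end{assumption}

Viscosity solutions are bounded and uniformly continuous, and are understood as in Definition~3.3 of \citet{rentan}. The \emph{comparison principle} means that a subsolution lies below a supersolution whenever it does so at time $T$. These notions enter only through Theorem~\ref{rt}.

The letters $C,c$ denote positive constants depending only on $d,T,K,p$. Further dependence is shown by a subscript, as in $C_R$. No such constant depends on $N$.

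\section{Probabilistic numerical scheme}\label{s3}

Let $\cX_i$ be the space of arrays $x=(x_0,\dots,x_i)$ in $\R^d$ with $x_0=0$, normed by
\[
\|x\|_p:=\max\Big\{|x_i|,\Big(\frac1N\sum_{m=1}^i|x_m|^p\Big)^{1/p}\Big\},\qquad \|x\|_\infty:=\max_m|x_m|.
\]
Lipschitz constants on $\cX_i$ refer to $\|\cdot\|_p$. We write $x_{[m]}=(x_0,\dots,x_m)$, and say that $x$ \emph{extends} $x_{[m]}$. The linear interpolation $\overline x\in\Omega$ of $x$ with step $h=T/N$, held constant after time $ih$, satisfies $\|\overline x\|_{p,ih}\le\|x\|_p$ by convexity. Put $b_i(x)=b(ih,\overline x)$, $\sigma_i(x)=\sigma(ih,\overline x)$, and
\[
x\oplus\xi:=\big(x,\ x_i+hb_i(x)+\sqrt h\,\sigma_i(x)\xi\big)\in\cX_{i+1}.
\]
Let $\xi,\xi_1,\dots,\xi_N$ be independent standard Gaussian vectors under $\P$. For $x\in\cX_i$, the Euler path $X^x$ is defined by $X^x_{[i]}=x$ and $X^x_{[m+1]}=X^x_{[m]}\oplus\xi_{m+1}$. We write $X$ when $i=0$, and $\|\varphi\|_{L^2}^2:=\E[|\varphi(X_{[i]})|^2]$ for $\varphi$ defined on $\cX_i$. With $H(\xi):=(1,\xi/\sqrt h,(\xi\xi^\top-I_d)/h)$, set
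\[
\cD_i\varphi(x):=\E[\varphi(x\oplus\xi)H(\xi)],\qquad
\T_i\varphi(x):=\E[\varphi(x\oplus\xi)]+hF\big(ih,\overline x,\cD_i\varphi(x)\big).
\]
The scheme is $u^h_N(x)=g(\overline x)$ and $u^h_i=\T_iu^h_{i+1}$. For $\omega\in\Omega$ let $\omega^{[i]}=(\omega_0,\omega_h,\dots,\omega_{ih})$. We quote Theorem~3.9 and Proposition~4.9 of \citet{rentan}; see also Theorem~3.1 of \citet{np}.

\begin{theorem}\label{rt}
If the comparison principle holds, then \eqref{ppde} has a unique viscosity solution $u$, and for every compact $\mathcal K\subset\Omega$,
\[
\lim_{N\to\infty}\ \sup_{\omega\in\mathcal K}\ \max_{i\le N}|u^h_i(\omega^{[i]})-u(ih,\omega)|=0.
\]
\end{theorem}

The cited statement is locally uniform convergence on $\Theta$. It implies the above because $u$ is uniformly continuous and the interpolations of paths of $\mathcal K$ form a relatively compact set.

Next, we dominate the scheme by a sublinear expectation, following \citet{ftw}, \citet{tan} and \citet{rentan}. Let $\mathcal P$ be the compact set of those polynomials
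\[
\pi(\xi)=1+\sqrt h\,c_1\cdot\xi+c_2:(\xi\xi^\top-I_d),\qquad |c_1|\le K,\quad c_2\in\mathbb S^d,\quad |c_2|\le1,
\]
which are nonnegative on $\R^d$. They are probability densities with respect to the Gaussian law, $1\in\mathcal P$, and
\begin{equation}\label{dens}
|\E[\pi(\xi)\xi]|\le K\sqrt h,\qquad \E[\pi(\xi)^2]\le A:=3+TK^2.
\end{equation}
For continuous $\varphi$ of polynomial growth, define
\[
\cE_i\varphi(x):=\max_{\pi\in\mathcal P}\E[\pi(\xi)\varphi(x\oplus\xi)],\qquad \cE_{i,j}:=\cE_i\cdots\cE_{j-1},\qquad \cE_{i,i}:=\mathrm{Id}.
\]
These operators are monotone and sublinear, and preserve constants. Let $\mathcal Q$ be the set of laws of $(\xi_1,\dots,\xi_N)$ under which each $\xi_m$ has, given the past, a conditional density in $\mathcal P$. Dynamic programming gives $\cE_{i,j}\varphi(x)=\sup_{\Q\in\mathcal Q}\E^\Q[\varphi(X^x_{[j]})]$. The same holds for functions of two paths driven by the same noise.

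\begin{lemma}\label{dom}
Let $\lambda:=1+(3K_0+K/2)h$. For Lipschitz $\varphi,\varphi'$ on $\cX_{i+1}$ and $x,x'\in\cX_i$,
\[
|\T_i\varphi(x)-\T_i\varphi'(x')|\le Kh\|x-x'\|_p+\lambda\max_{\pi\in\mathcal P}\E\big[\pi(\xi)|\varphi(x\oplus\xi)-\varphi'(x'\oplus\xi)|\big].
\]
\end{lemma}

\begin{proof}
Changing $\overline{x'}$ to $\overline x$ in $F$ costs the first term. The constraints
\[
|c_0|\le K_0,\quad |c_1|\le K_1,\quad c_2\ge0,\quad \tr c_2\le1,\quad c_1c_1^\top\le Kc_2
\]
define a compact convex set which contains $(F_y,F_z,F_\gamma)$ almost everywhere. By mollification and the mean value theorem, the remaining difference equals $\E[w(\xi)(\varphi(x\oplus\xi)-\varphi'(x'\oplus\xi))]$, where
\[
w(\xi)=hc_0+(1-\tr c_2)+\xi^\top c_2\xi+\sqrt h\,c_1\cdot\xi
\]
for some $(c_0,c_1,c_2)$ in this set. Since $|c_1\cdot\xi|^2\le K\xi^\top c_2\xi$, we have $w\ge-(K_0+K/4)h$. Hence $|w|\le w+(3K_0+K/2-c_0)h=\lambda\pi$ for some $\pi\in\mathcal P$.
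\end{proof}

For $R\ge1$, let $G_j^R$ be the set of $y\in\cX_j$ such that $|b_m|\le R$, $|\sigma_m|\le R$ and $\underline\sigma_m\ge1/R$ at $y_{[m]}$ for all $m\le j$. The following estimates are proved in the appendix.

\begin{lemma}\label{mom}
Let $\Q\in\mathcal Q$ and $x,x'\in\cX_i$.
\begin{enumerate}[a)]
\item $\E^\Q\big[\max_{j\ge i}\|X^x_{[j]}-X^{x'}_{[j]}\|_p\big]\le C\|x-x'\|_p$.
\item If $|b_i(x)|,|\sigma_i(x)|\le R$ and $i\le m\le n$, then
\[
\E^\Q\Big[\max_{m\le l\le n}|X^x_l-X^x_m|^6\Big]\le C_R((n-m)h)^3.
\]
\item $\Q\big(|X^x_j-x_i|^2>t(j-i)h,\ X^x_{[j]}\in G^R_j\big)\le C_Re^{-t/C_R}$ for $t>0$ and $j>i$.
\end{enumerate}
\end{lemma}

By a), $\cE_{i,j}$ multiplies Lipschitz constants by at most $C$. Iterating Lemma~\ref{dom}, and using a), $\lambda^N\le C$ and $|\T_i0|\le Kh$, we also get
\begin{equation}\label{uh}
|u^h_i(x)|\le C,\qquad |u_i^h(x)-u_i^h(x')|\le C\|x-x'\|_p.
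\end{equation}

\section{A maximum principle on path space}\label{s4}

A set of high probability under $\P$ may have very small probability under $\Q\in\mathcal Q$. We show that paths drawn from $\Q$ are nevertheless close to it. The argument uses two lemmas, proved in the appendix. The first combines a standard barrier with a Cameron--Martin shift. The second is a moment version of the upper bound on the energy of the Brownian taut string in \citet{ls}. Together they estimate randomly centered small balls, which were studied for Gaussian measures by \citet{dl}.

\begin{lemma}\label{tube}
Let $z\in\cX_j$ extend $x\in\cX_i$, and let $0<s\le r\le1$. Suppose that every extension $y\in\cX_j$ of $x$ with $\|y-z\|_\infty\le r$ belongs to $G^R_j$. Then
\[
-\log\P\big(\|X^x_{[j]}-z\|_\infty\le r,\ |X^x_j-z_j|\le s\big)
\le C_R\Big(\frac{(j-i)h}{r^2}+\log\frac rs+\sum_{m=i}^{j-1}\frac{|z_{m+1}-z_m|^2}h\Big).
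\]
\end{lemma}

\begin{lemma}\label{string}
Let $(Y_t)_{t\in[0,\tau]}$ be a continuous process with $\E|Y_t-Y_s|^6\le B|t-s|^3$, where $B\ge1$. For each $r>0$ there is a random absolutely continuous path $Z$, with the same endpoints as $Y$, such that
\[
\sup_t|Y_t-Z_t|\le r,\qquad \int_0^\tau|\dot Z_t|^2dt=\frac{|Y_\tau-Y_0|^2}\tau+I_r,\qquad I_r\ge0,\qquad \E[I_r]\le \frac{CB\tau}{r^2}.
\]
\end{lemma}

Let $\dist$ denote the distance for $\|\cdot\|_p$, and put $\beta:=1/2+1/p$.

\begin{lemma}\label{close}
Let $p\ge3/2$ and $R\ge1$. There is $\kappa_R\ge1$, independent of $N$, with the following property. Let $0<\theta\le1$, $0\le j-i\le2\theta N$, $\kappa\ge\kappa_R(1+\log(1/\theta))$ and $x\in\cX_i$. If $\cA\subset\cX_j$ is a closed set of extensions of $x$ with $\P(X^x_{[j]}\notin\cA)<e^{-\kappa}$, then
\[
\sup_{\Q\in\mathcal Q}\E^\Q\Big[\dist(X^x_{[j]},\cA)\,\one_{G^R_j}(X^x_{[j]})\Big]\le C_R\,\theta^{\beta}\kappa^{-1/2}.
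\]
\end{lemma}

\begin{proof}
We may assume that $j>i$ and $x\in G_i^R$, as otherwise the left side is zero. Fix $\Q$, and write $\tau=(j-i)h\le2T\theta$, $Y=X^x_{[j]}$, $G=\{Y\in G_j^R\}$ and $\Delta=\dist(Y,\cA)\one_G$. Since $\cA$ has $\P$-probability greater than $1/2$, Lemma~\ref{mom}-b) under $\P$ shows that $\cA$ contains a path $y$ with $\max_{m\ge i}|y_m-x_i|\le C_R\sqrt\theta$. The same lemma under $\Q$ then gives
\begin{equation}\label{crude}
\E^\Q[\Delta^6]\le C_R\theta^3.
\end{equation}

Let $0<r\le r_0:=1/(4KR)$ and $s=r\theta^{1/p}$. By Lemma~\ref{mom}-b), Lemma~\ref{string} applies under $\Q$ to $\overline Y$ on $[ih,jh]$, with $B=C_R$. Let $z$ be the extension of $x$ by the grid values of $Z$. By Jensen's inequality, $\sum_{m=i}^{j-1}|z_{m+1}-z_m|^2/h\le\int|\dot Z|^2$.

Fix a realization in $G$. Every path within uniform distance $r$ of $z$ is within $1/(2KR)$ of $Y$, and so belongs to $G_j^{2R}$. Moreover, every extension $y$ of $x$ with $\|y-z\|_\infty\le r$ and $|y_j-z_j|\le s$ satisfies $\|y-Y\|_p\le4r\theta^{1/p}$. If $\Delta>4r\theta^{1/p}$, the set of these extensions is disjoint from $\cA$, and has $\P$-probability less than $e^{-\kappa}$. Lemma~\ref{tube} then yields
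\begin{equation}\label{force}
\kappa<C_R'\Big(\frac\tau{r^2}+\log\frac1\theta+\frac{|Y_j-x_i|^2}\tau+I_r\Big).
\end{equation}
Take $\kappa_R\ge4C'_R$, and let $S=\{C'_R|Y_j-x_i|^2\le\kappa\tau/4\}$. On $S$, \eqref{force} implies $\kappa/2<C'_R(\tau/r^2+I_r)$. Markov's inequality gives
\begin{equation}\label{tail}
\Q\big(S\cap\{\Delta>4r\theta^{1/p}\}\big)\le \frac{C_R\theta}{\kappa r^2},\qquad0<r\le r_0.
\end{equation}
The event $S\cap\{\Delta\le4r_0\theta^{1/p}\}$ therefore contributes to $\E^\Q[\Delta]$ at most
\[
4\theta^{1/p}\int_0^\infty\min\Big\{1,\frac{C_R\theta}{\kappa r^2}\Big\}dr\le C_R\theta^\beta\kappa^{-1/2}.
\]
By Lemma~\ref{mom}-c) and \eqref{tail}, the rest of $G$ has probability at most $C_Re^{-\kappa/C_R}+C_R\theta/\kappa$. This is at most $C_R\theta/\kappa$ if $\kappa_R$ is large enough. By \eqref{crude} and H\"older's inequality, its contribution is at most $C_R\theta^{1/2}(\theta/\kappa)^{5/6}\le C_R\theta^\beta\kappa^{-1/2}$, as $1/p\le5/6$.
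\end{proof}

The next result plays the role of the Alexandrov--Bakelman--Pucci estimate. It controls a Lipschitz approximate subsolution whose defect is known only in $L^2(\P)$.

\begin{prop}\label{abp}
Let $R\ge1$, and let $f_i:\cX_i\to\R$, $0\le i\le N$, be $1$-Lipschitz functions such that
\begin{enumerate}[a)]
\item $\sum_{i<N}\|(f_i-\cE_if_{i+1})^+\|_{L^2}^2\le e^{-k}$;
\item $f_i(x)\le f_j(y)$ whenever $x\notin G_i^R$ and $y\in\cX_j$ extends $x$.
\end{enumerate}
There is $C_R$ such that, if $k\ge C_R\log(2N)$ and $\Phi_p(N,k)\le1$, then
\[
\P\big((f_i-\cE_{i,N}f_N)(X_{[i]})>C_R\Phi_p(N,k)\big)\le e^{-k/4},\qquad 0\le i\le N.
\]
\end{prop}

\begin{proof}
Since the norms increase with $p$ and $\Phi_p$ is the same for all $p<2$, we may assume that $p\ge3/2$. The functions $D_{i,j}:=(f_i-\cE_{i,j}f_j)^+$ are $C$-Lipschitz, and they vanish outside $G_i^R$ by b). By monotonicity and sublinearity,
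\begin{equation}\label{sub}
D_{i,j}\le\sum_{q=0}^{n-1}\cE_{i,j_q}D_{j_q,j_{q+1}},\qquad i=j_0\le\dots\le j_n=j.
\end{equation}
Let $N\le2^J<2N$. For an integer $a\in[0,J]$, we say that $\mathbf S(a,v,\alpha)$ holds if
\[
\P\big(D_{i,j}(X_{[i]})>v\big)\le\alpha\quad\text{whenever}\quad0\le j-i\le2^{J-a}.
\]

\emph{Step 1: short intervals.} Let $a_*\in[0,J]$ be the least integer with $(2^{J-a_*}-1)\log A\le k/4$. Minimality gives
\begin{equation}\label{astar}
2^{a_*}\le C(1+N/k).
\end{equation}
By \eqref{dens} and the Cauchy--Schwarz inequality, $\|\cE_m\varphi\|_{L^2}\le\sqrt A\|\varphi\|_{L^2}$. Using \eqref{sub} with steps of length one, and then a), we get $\|D_{i,j}\|_{L^2}^2\le Ne^{k/4}e^{-k}$ for $j-i\le2^{J-a_*}$. Hence $\mathbf S(a_*,e^{-k/8},Ne^{-k/2})$ holds.

\emph{Step 2: passage to longer intervals.} Let $a<a'$ and $\kappa\ge\kappa_R(1+a)$. We claim that
\begin{equation}\label{step}
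\mathbf S(a',v,\alpha)\quad\Longrightarrow\quad
\mathbf S\big(a,\ 2^{a'-a}(v+C_R2^{-\beta a}\kappa^{-1/2}),\ 2^{a'-a}e^\kappa\alpha\big).
\end{equation}
Split an interval $[i,j]$ of length at most $2^{J-a}$ into at most $2^{a'-a}$ intervals $[j_q,j_{q+1}]$ of length at most $2^{J-a'}$. Condition on $X_{[i]}=x$. By Markov's inequality, outside a set of $x$ of probability at most $2^{a'-a}e^\kappa\alpha$, we have
\[
\P\big(D_{j_q,j_{q+1}}(X^x_{[j_q]})>v\big)<e^{-\kappa}\quad\text{for all }q.
\]
For such an $x$, let $\cA_q$ be the set of its extensions at which $D_{j_q,j_{q+1}}\le v$. Then
\[
D_{j_q,j_{q+1}}\le v+C\dist(\cdot,\cA_q)\one_{G^R_{j_q}}.
\]
Lemma~\ref{close} with $\theta=2^{-a}$ gives $\cE_{i,j_q}D_{j_q,j_{q+1}}(x)\le v+C_R2^{-\beta a}\kappa^{-1/2}$, and \eqref{step} follows from \eqref{sub}.

\emph{Step 3: iteration.} Suppose that integers $0=a_0<\dots<a_m=a_*$ and weights $\nu_\ell>0$ satisfy
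\begin{equation}\label{budget}
\sum_{\ell<m}\nu_\ell\le2,\qquad \kappa_R\sum_{\ell<m}(1+a_\ell)\le\frac k{10}.
\end{equation}
Apply \eqref{step} from $a_{\ell+1}$ to $a_\ell$ with $\kappa=\kappa_R(1+a_\ell)+k\nu_\ell/20$. These values of $\kappa$ sum to at most $k/5$. Starting from Step~1, we obtain $\mathbf S(0,v,\alpha)$ with
\[
v=2Ne^{-k/8}+\frac{C_R}{\sqrt k}\,\Sigma,\qquad
\Sigma:=\sum_{\ell<m}\frac{2^{a_{\ell+1}-\beta a_\ell}}{\sqrt{\nu_\ell}},\qquad
\alpha=2N^2e^{-3k/10}.
\]
For $k\ge40\log(2N)$ we have $\alpha\le e^{-k/4}$ and $2Ne^{-k/8}\le Ck^{-1/2}$. It remains to satisfy \eqref{budget} with $\Sigma\le C\sqrt k\,\Phi_p(N,k)$. There is nothing to do if $a_*=0$.

\emph{Step 4: choice of scales.} If $p<2$, then $\beta>1$. Put $\vartheta=(1+\beta)/2$ and
\[
a_{\ell+1}=\min\{a_*,\lfloor\vartheta a_\ell\rfloor+1\},\qquad\nu_\ell=(1+\ell)^{-2}.
\]
The $a_\ell$ with $\ell<m$ grow geometrically, so $\sum_{\ell<m}(1+a_\ell)\le Ca_*\le C\log(2N)$, which gives \eqref{budget}. Since $a_\ell\ge\ell$, we have $\Sigma\le2\sum_\ell(1+\ell)2^{-(\beta-\vartheta)\ell}\le C$.

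If $p\ge2$, put $a_\ell=\ell$. The condition $\Phi_p\le1$ implies $\log(2+N/k)\le Ck^{1/3}$. By \eqref{astar}, $\sum_{\ell<m}(1+a_\ell)\le a_*^2\le Ck^{2/3}$, so the second condition in \eqref{budget} holds for $k\ge C_R$. For $p=2$, the choice $\nu_\ell=1/a_*$ gives $\Sigma=2a_*^{3/2}$. For $p>2$, the choice $\nu_\ell=(a_*-\ell)^{-2}$ gives
\[
\Sigma=2\sum_{\ell<a_*}(a_*-\ell)2^{(1-\beta)\ell}\le C2^{(1/2-1/p)a_*}.
\]
In both cases we conclude by \eqref{astar}.
\end{proof}

\section{Deep learning approximation}\label{s5}

In our notation, Algorithm~4.1 of \citet{np} reads as follows. Networks are feed-forward, with a fixed number of hidden layers (at least one), a Lipschitz activation function and an affine output layer.

\begin{algo}\label{algo}
Set $\hV_N=u_N^h$. For $i=N-1,\dots,0$:
\begin{enumerate}[i)]
\item choose networks $\hU_i=(\widehat Y_i,\widehat Z_i,\widehat\Gamma_i):\cX_i\to\R\times\R^d\times\mathbb S^d$ of a given width which minimize, up to a given tolerance, the loss $\E\big[|\hV_{i+1}(X_{[i+1]})H(\xi_{i+1})-\hU_i(X_{[i]})|^2\big]$;
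\item set
\begin{equation}\label{update}
\hV_i(x):=\widehat Y_i(x)+hF\big(ih,\overline x,\hU_i(x)\big).
\end{equation}
\end{enumerate}
\end{algo}

We call \emph{output} any family of networks $\hU_i$ together with the functions \eqref{update}. Its training error, which is the quantity appearing in \eqref{old}, is
\[
\eps:=\sum_{i<N}\eps_i,\qquad\eps_i:=\|\hU_i-\cD_i\hV_{i+1}\|_{L^2}^2.
\]
The loss in i) differs from $\eps_i$ by a term that does not depend on $\hU_i$. Thus every output with $\eps$ below the tolerance is a possible result of the algorithm. We start with arbitrary networks.

\begin{prop}\label{general}
Let $L_h:=(1+hK_0)^2+hK_1^2+2K_2^2$ and $M_h:=(1+hK_0)^2+h^2K_1^2+h^2K_2^2$. Even without Assumption~\ref{A}-iv), every output satisfies
\begin{equation}\label{exp}
\max_i\|\hV_i-u_i^h\|_{L^2}^2\le M_h\,\eps\sum_{j=0}^{N-1}L_h^j.
\end{equation}
\end{prop}

\begin{proof}
By \eqref{update} and the Cauchy--Schwarz inequality,
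\begin{equation}\label{res}
\|\hV_i-\T_i\hV_{i+1}\|_{L^2}^2\le M_h\eps_i.
\end{equation}
Let $\delta_i=\hV_i-u_i^h$ and $(y,z,\gamma)=\cD_i\delta_{i+1}(x)$. Bessel's inequality for Hermite polynomials gives $y^2+h|z|^2+h^2|\gamma|^2/2\le\E[\delta_{i+1}(x\oplus\xi)^2]$. Therefore
\[
|\T_i\hV_{i+1}(x)-\T_iu^h_{i+1}(x)|^2\le\big((1+hK_0)|y|+hK_1|z|+hK_2|\gamma|\big)^2\le L_h\E[\delta_{i+1}(x\oplus\xi)^2].
\]
Hence $\|\delta_i\|_{L^2}\le\sqrt{L_h}\|\delta_{i+1}\|_{L^2}+\sqrt{M_h\eps_i}$. Iterate from $\delta_N=0$ and apply the Cauchy--Schwarz inequality again.
\end{proof}

For $\Lambda\ge1$, we say that an output is \emph{$\Lambda$-regular} if, for all $i<N$,
\[
|\hV_i(0)|\le\Lambda,\qquad|\hV_i(x)-\hV_i(x')|\le\Lambda\|x-x'\|_p.
\]
If $\widehat Y_i$, $h\widehat Z_i$ and $h\widehat\Gamma_i$ satisfy these bounds, then the output is $C\Lambda$-regular. An admissible $\Lambda$ can thus be computed from the weights. We now state the main error bound.

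\begin{theorem}\label{main}
Consider a $\Lambda$-regular output with training error $\eps\le\Lambda^2e^{-k}$, and let $\Phi_p$ be given by \eqref{Phi}.
\begin{enumerate}[i)]
\item Under Assumption~\ref{B}, there is $C$ such that for $k\ge C\log(2N)$,
\[
\max_i\|\hV_i-u_i^h\|_{L^2}\le C\Lambda\min\{1,\Phi_p(N,k)\}.
\]
\item Let $p=\infty$, without Assumption~\ref{B}. For every $\eta>0$ there is $C_\eta$, depending only on $\eta$ and on the equation, such that for $k\ge C_\eta\log(2N)$,
\[
\max_i\|\hV_i-u_i^h\|_{L^2}\le\Lambda\Big(\eta+C_\eta\frac{\sqrt{N+k}}{k}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $e_i:=\lambda^i|\hV_i-u^h_i|/(C'\Lambda)$, so that $e_N=0$. Lemma~\ref{dom} gives
\[
e_i\le\cE_ie_{i+1}+\frac{\lambda^i}{C'\Lambda}|\hV_i-\T_i\hV_{i+1}|.
\]
By \eqref{uh} and \eqref{res}, we can fix $C'$ such that the $e_i$ are $1$-Lipschitz, satisfy $e_i(x)\le1+\|x\|_\infty$, and fulfil condition a) of Proposition~\ref{abp}. By Lemma~\ref{mom}-b), $\E[e_i(X_{[i]})^4]\le C$. This settles the case $\Phi_p>1$, so we assume $\Phi_p\le1$. It also shows that an event of probability at most $e^{-k/4}$ contributes at most $Ce^{-k/16}\le C\Phi_p$ to $\|e_i\|_{L^2}$.

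\smallskip
i) Here $G_i^K=\cX_i$, so condition b) of Proposition~\ref{abp} is empty for $R=K$. That proposition with $f_i=e_i$ gives $\|e_i\|_{L^2}\le C\Phi_p$.

\smallskip
ii) For $x\in\cX_i$, let
\[
m_i(x):=\min_{l\le i}\min\Big\{\underline\sigma_l(x_{[l]}),\ \frac1{\max\{1,|x_l|,|b_l(x_{[l]})|,|\sigma_l(x_{[l]})|\}}\Big\}.
\]
This function is $K$-Lipschitz, and does not increase when $x$ is extended. For $R\ge1$, put
\[
\psi_i(x):=(1+\|x\|_\infty)\min\{1,(2-Rm_i(x))^+\},\qquad f_i:=\max\{e_i,\psi_i\}.
\]
The second factor in $\psi_i$ equals $1$ if $\|x\|_\infty\ge R$ or $x\notin G_i^R$. Hence $\psi_i$ is $C_R$-Lipschitz, and $f_i=\psi_i$ outside $G_i^R$. Since $\psi_i$ does not decrease under extension, the $f_i$ satisfy condition b). For the same reason $\psi_i\le\cE_if_{i+1}$, and so $(f_i-\cE_if_{i+1})^+\le(e_i-\cE_ie_{i+1})^+$. We apply Proposition~\ref{abp} to $f_i/C_R$. As $f_N=\psi_N$, we obtain
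\[
\|e_i\|_{L^2}\le C_R\Phi_\infty(N,k)+\|\cE_{i,N}\psi_N\|_{L^2}.
\]
By Jensen's inequality, the fact that $1\in\mathcal P$, and Lemma~\ref{mom}-b),
\[
\|\cE_{i,N}\psi_N\|_{L^2}^2\le\sup_{\Q\in\mathcal Q}\E^\Q[\psi_N(X)^2]\le C\sup_{\Q\in\mathcal Q}\Q\big(m_N(X)<2/R\big)^{1/2}.
\]
By Lemma~\ref{mom}-b) and Kolmogorov's criterion, the laws of $\overline X$, over all $N$ and $\Q$, are tight in $\Omega$. By continuity, $b$, $\sigma$ and $\sigma^{-1}$ are bounded on $[0,T]\times\mathcal K$ for compact $\mathcal K$. The last supremum therefore tends to zero as $R\to\infty$, uniformly in $N$. It remains to choose $R$ in terms of $\eta$.
\end{proof}

To see that regular outputs exist, we use universal approximation with control of Lipschitz constants. The next lemma is proved in the appendix by sampling a ridge representation, a classical method going back to \citet{barron}.

\begin{lemma}\label{relu}
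Let $f:\R^n\to\R$ be bounded and $B$-Lipschitz for some norm. Then $f$ is the locally uniform limit of ReLU networks, with any prescribed positive number of hidden layers, which are $(B+1)$-Lipschitz on $\R^n$ for the same norm.
\end{lemma}

\begin{lemma}\label{realize}
Given functions $\phi_i:\cX_i\to\R$, let $V_N=u^h_N$, let $U_i=\cD_iV_{i+1}+(\phi_i,0,0)$, and let $V_i$ be obtained from $U_i$ as in \eqref{update}. Suppose that all $\phi_i$ and $V_i$ are bounded by $B\ge1$ and $B$-Lipschitz. Then there is a sequence of $CB$-regular ReLU outputs along which $\hV_0\to V_0$ and
\[
\sum_{i<N}\int|\hU_i-\cD_i\hV_{i+1}|^2d\mu_i\longrightarrow\sum_{i<N}\int\phi_i^2\,d\mu_i
\]
for all probability measures $\mu_i$ on $\cX_i$ with finite second moments.
\end{lemma}

\begin{proof}
Write $U_i=(Y_i,Z_i,\Gamma_i)$. Since $\|x\oplus\xi-x'\oplus\xi\|_p\le C(1+|\xi|)\|x-x'\|_p$, the components of $(Y_i,hZ_i,h\Gamma_i)$ are bounded by $CB$ and $CB$-Lipschitz. Approximate them by Lemma~\ref{relu}. The resulting outputs are eventually $CB$-regular. For fixed $N$, the $\hU_i$ and $\hV_i$ converge pointwise to $U_i$ and $V_i$ with a common linear growth bound. We conclude by dominated convergence.
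\end{proof}

The following theorem strengthens Theorem~4.4 of \citet{np}. The exponent $(p-2)/(2p-2)$ is read as $1/2$ when $p=\infty$.

\begin{theorem}\label{conv}
Assume the comparison principle, and Assumption~\ref{B} if $p<\infty$. There are constants $C_0$ and $\Lambda_0$, depending only on $d,T,K,p$, such that the following holds.
\begin{enumerate}[i)]
\item Fix $\Lambda\ge1$. For each $N$, take any $\Lambda$-regular output with training error at most $\eps^{(N)}>0$, where
\[
\begin{cases}
\eps^{(N)}\le N^{-C_0}&\text{if }p<2,\\
(\log N)^{-3}\log(1/\eps^{(N)})\to\infty&\text{if }p=2,\\
N^{-(p-2)/(2p-2)}\log(1/\eps^{(N)})\to\infty&\text{if }p>2.
\end{cases}
\]
Then, for every compact $\mathcal K\subset\Omega$,
\[
\lim_{N\to\infty}\ \sup_{\omega\in\mathcal K}\ \max_{i\le N}|\hV_i(\omega^{[i]})-u(ih,\omega)|=0.
\]
\item For every $N$ there are $\Lambda_0$-regular ReLU outputs with arbitrarily small training error.
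\end{enumerate}
\end{theorem}

\begin{proof}
Part ii) follows from \eqref{uh} and Lemma~\ref{realize} with $\phi_i=0$.

For i), let $k=\log(1/\eps^{(N)})$ and $\delta_i=\hV_i-u_i^h$. In each case $\Phi_p(N,k)\to0$, and the condition on $k$ in Theorem~\ref{main} holds for large $N$ if $C_0$ is large enough. Hence $\max_i\|\delta_i\|_{L^2}\to0$.

By Theorem~\ref{rt}, it remains to show that $\max_i|\delta_i(\omega^{[i]})|\to0$ uniformly on $\mathcal K$. These functions of $\omega$ are $C\Lambda$-Lipschitz on $\Omega$, so by compactness and density it suffices to treat a single $C^1$ path $\omega$. The coefficients $b,\sigma,\sigma^{-1}$ are bounded near $\omega$, uniformly in time. For small $r$ and large $N$, Lemma~\ref{tube} with $s=r$ thus gives $\P(\|X_{[i]}-\omega^{[i]}\|_\infty\le r)\ge\alpha$, where $\alpha>0$ does not depend on $i$ or $N$. Consequently
\[
|\delta_i(\omega^{[i]})|\le C\Lambda r+\alpha^{-1/2}\|\delta_i\|_{L^2}.
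\]
Let $N\to\infty$ and then $r\to0$.
\end{proof}

\section{Examples}\label{s6}

In both examples $b=0$, $\sigma=I_d$, $g=0$ and $F(\cdot,0,0,0)=0$. Thus $u^h=0$, the function $u=0$ solves \eqref{ppde}, and $\hV_0$ is the error at the initial point.

\subsection{A linear equation}

Let $F=K_0y+K_1z_1+K_2\gamma_{11}$. If $0<K_2\le1$, then Assumptions~\ref{A} and~\ref{B} hold for large $K$.

\begin{prop}\label{linear}
For this equation and every $N$, the factor $M_h\sum_{j<N}L_h^j$ in \eqref{exp} cannot be decreased, even for ReLU outputs.
\end{prop}

\begin{proof}
Let $\mathbf e$ be the first basis vector and $w(\xi)=1+hK_0+\sqrt hK_1\mathbf e\cdot\xi+K_2((\mathbf e\cdot\xi)^2-1)$. Then $\T_i\varphi(x)=\E[w(\xi)\varphi(x\oplus\xi)]$ and $\E[w(\xi)^2]=L_h$. Put $W_i(x)=\prod_{m=1}^iw((x_m-x_{m-1})/\sqrt h)$, and take first the polynomials
\[
\hU_i=\cD_i\hV_{i+1}+W_i\,\big(1+hK_0,\ hK_1\mathbf e,\ hK_2\mathbf e\mathbf e^\top\big).
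\]
Then $\eps_i=M_hL_h^i$ and $\hV_i=\T_i\hV_{i+1}+M_hW_i$. Hence $\hV_0=M_h\sum_{i<N}\|W_i\|_{L^2}^2=M_h\sum_{i<N}L_h^i$, and equality holds in \eqref{exp}. Both $\hV_0$ and $\eps$ depend continuously on the $\hU_i$ in $L^2$, where ReLU networks are dense by Lemma~\ref{relu}.
\end{proof}

Since $L_h\ge1+2K_2^2$, rescaling gives outputs with $\hV_0=1$ and exponentially small training error when $K_2>0$. Regularity therefore cannot be dropped from Theorem~\ref{conv}.

\subsection{Uncertain volatility}

Let $d=1$ and $F=\gamma^+/2$, which corresponds to a controlled variance in $[1,2]$. Assumptions~\ref{A} and~\ref{B} hold for every $p$. We now allow the networks at time $i$ to be trained under an arbitrary law $\mu_i$. Algorithm~\ref{algo} is the case where $\mu_i$ is the law of $X_{[i]}$.

\begin{theorem}\label{lower}
There is $c>0$ with the following property. Let $\Lambda\ge1$ and $1\le k\le cN$, and let $\mu_i$ be probability measures on $\cX_i$ with finite second moments. Then there is a $\Lambda$-regular ReLU output such that
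\[
\sum_{i<N}\int|\hU_i-\cD_i\hV_{i+1}|^2d\mu_i\le\Lambda^2e^{-k}
\quad\text{and}\quad
\hV_0\ge c\Lambda\min\Big\{1,\frac1{\sqrt k}\Big(\frac Nk\Big)^{(1/2-1/p)^+}\Big\}.
\]
\end{theorem}

\begin{proof}
We place small errors on volatility patterns that are rare under the training laws. Here
\[
\T_i\varphi(x)=\max_{\pm}\E[\pi_\pm(\xi)\varphi(x\oplus\xi)],\qquad \pi_-=1,\qquad\pi_+=(1+\xi^2)/2.
\]
Let $q=\lceil3200(k+4)\rceil$. For small $c$ we have $2q\le N-1$. Take $n=1$ if $p\ge2$, and $n=\lfloor(N-1)/(2q)\rfloor$ if $p<2$. Divide an initial segment of $\{1,\dots,N-1\}$ into $W=\lfloor(N-1)/(2nq)\rfloor\ge1$ windows, each made of $q$ cells of $2n$ consecutive indices.

To a cell $\{a+1,\dots,a+2n\}$ we attach the statistic
\[
\zeta(x)=\frac1v\sum_{m=1}^n(x_{a+n+m}-x_{a+m}),\qquad v^2=h\,\frac{2n^3+n}3.
\]
It is a linear combination of the noises in the cell, with squared coefficients summing to one. If these noises are independent with density $\pi_-$, then $\E[\zeta^2]=1$. With density $\pi_+$, they are centered with second moment $2$ and fourth moment $9$, so $\E[\zeta^2]=2$ and $\E[\zeta^4]\le12$. Let $\psi(\zeta)=\min\{\zeta^2,6\}-5/4$, which is $5$-Lipschitz and bounded by $5$. Since $(\zeta^2-6)^+\le\zeta^4/24$,
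\begin{equation}\label{sign}
\pm\E[\psi(\zeta)]\ge1/4\quad\text{under }\pi_\pm.
\end{equation}

Consider a window with last index $j$ and cell statistics $\zeta_1,\dots,\zeta_q$. For $s\in\{-1,1\}^q$, put $S_s=q^{-1}\sum_{l}s_l\psi(\zeta_l)$. For each fixed path, Hoeffding's inequality shows that the proportion of $s$ with $S_s>1/8$ is at most $e^{-q/3200}$. By Fubini's theorem we can fix $s$ with $\mu_j(S_s>1/8)\le e^{-k-4}$. Do this in every window, and set
\[
\phi_j=\eta\,(S_s-1/8)^+,\qquad \eta=\min\Big\{\frac1W,\Big(\frac nN\Big)^{1/2}\Big(\frac{nq}N\Big)^{1/p}\Big\},
\]
with $\phi_i=0$ if $i$ does not end a window. Then
\begin{equation}\label{small}
\sum_i\int\phi_i^2d\mu_i\le25W\eta^2e^{-k-4}<e^{-k}/2.
\end{equation}
Each $\phi_j$ is $C$-Lipschitz, because H\"older's inequality on the window gives
\[
|S_s(x)-S_s(x')|\le\frac5{qv}(2nq)^{1-1/p}N^{1/p}\|x-x'\|_p\le C\Big(\frac Nn\Big)^{1/2}\Big(\frac N{nq}\Big)^{1/p}\|x-x'\|_p.
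\]

The functions $V_i$ of Lemma~\ref{realize} satisfy $V_i=\phi_i+\T_iV_{i+1}$. Thus
\[
V_i(x)=\sup_\Q\E^\Q\Big[\sum_{j=i}^{N-1}\phi_j(X^x_{[j]})\Big],
\]
where the conditional densities of $\Q$ are chosen in $\{\pi_-,\pi_+\}$. In particular, $0\le V_i\le5W\eta\le5$. When $X^x$ and $X^{x'}$ are driven by the same noise, the windows that begin after $i$ give identical terms. At most one term differs, and $\|X^x_{[j]}-X^{x'}_{[j]}\|_p\le2\|x-x'\|_p$. Hence $V_i$ is $C$-Lipschitz.

In each cell, use the density whose sign is the corresponding $s_l$. By \eqref{sign}, each $S_s$ then has mean at least $1/4$, so
\[
V_0\ge\frac{W\eta}8\ge c\min\Big\{1,\frac1{\sqrt q}\Big(\frac N{nq}\Big)^{1/2-1/p}\Big\}
\ge c\min\Big\{1,\frac1{\sqrt k}\Big(\frac Nk\Big)^{(1/2-1/p)^+}\Big\}.
\]
By Lemma~\ref{realize} and \eqref{small}, there is a $C$-regular ReLU output with training error at most $e^{-k}$ under the $\mu_i$, and with $\hV_0\ge V_0/2$. As $F$ is positively homogeneous, we conclude by multiplying all networks by $\Lambda/C$.
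\end{proof}

For $p\ne2$ and $C\log(2N)\le k\le cN$, Theorems~\ref{main} and~\ref{lower} show that the largest possible error of a $\Lambda$-regular output with $\eps\le\Lambda^2e^{-k}$ has the exact order $\Lambda\min\{1,\Phi_p(N,k)\}$. For $p>2$ the condition in Theorem~\ref{conv} is necessary: if it fails, Theorem~\ref{lower} gives outputs whose error stays away from zero along a subsequence.

For $p<2$ we have not determined the best exponent $C_0$, but polynomial decay is needed. Indeed, in the present example the constant networks $\hU_i=(1-i/N,0,0)$ have $\eps=1/N$ and $\hV_0=1$. For $p=2$ our upper and lower bounds differ by at most the factor $C(\log(2+N/k))^{3/2}$, and the exact order remains open.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{mom}]
By \eqref{dens}, the conditional mean of $\xi_{m+1}$ under $\Q$ has norm at most $K\sqrt h$, and the conditional expectation of $e^{|\xi_{m+1}|^2/8}$ is at most $C$. An increment of $X^x$ is therefore the sum of a predictable term bounded by $Ch(|b_m|+|\sigma_m|)$ and a term $\sqrt h\,\sigma_m\widetilde\xi_{m+1}$, where $\widetilde\xi_{m+1}$ is conditionally centered and sub-Gaussian with a uniform constant.

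a) The variable $S_n=\|x-x'\|_p+\max_{i\le l\le n}|X^x_l-X^{x'}_l|$ dominates $\|X^x_{[n]}-X^{x'}_{[n]}\|_p$. The above decomposition for $X^x-X^{x'}$ and Doob's inequality give
\[
\E^\Q[S_n^2]\le C\|x-x'\|_p^2+Ch\sum_{m=i}^{n-1}\E^\Q[S_m^2],
\]
and Gronwall's lemma applies.

b) Let $S_n=\max_{i\le l\le n}|X_l^x-x_i|$. Along $X^x$, we have $|b_n|,|\sigma_n|\le R+K\sqrt T+KS_n$. The Burkholder--Davis--Gundy and H\"older inequalities give
\[
\E^\Q\Big[\max_{m\le l\le n}|X_l^x-X_m^x|^6\Big]\le C_R((n-m)h)^2\,h\sum_{l=m}^{n-1}\big(1+\E^\Q[S_l^6]\big).
\]
With $m=i$, Gronwall's lemma yields $\E^\Q[S_N^6]\le C_R$. Inserting this bound proves b).

c) Replace $b_m$ and $\sigma_m$ by zero whenever $X^x_{[m]}\notin G_m^R$. This does not change $X^x_j-x_i$ on the event considered. The predictable part is then at most $C_R(j-i)h\le C_R\sqrt{(j-i)h}$. Azuma's inequality for sub-Gaussian increments applies to each coordinate of the martingale part.
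\end{proof}

\begin{proof}[Proof of Lemma~\ref{tube}]
For $t\in[ih,jh]$, put
\[
\varrho(t)^2=\min\{r^2,s^2+jh-t\},\qquad\alpha(t,y)=\big(1-|y|^2/\varrho(t)^2\big)^+,\qquad\Psi=\alpha^2.
\]
The function $\Psi$ is Lipschitz in $t$ and $C^{1,1}$ in $y$. Let $\sigma$ be a constant matrix with $|\sigma|\le R$ and $\underline\sigma\ge1/R$. Almost everywhere on $\{\alpha>0\}$,
\begin{align*}
\varrho^2\Big(\partial_t\Psi+\frac12\sigma\sigma^\top:D^2\Psi\Big)
&\ge-2\alpha+4R^{-2}(1-\alpha)-2R^2\alpha\\
&\ge4R^{-2}-8R^2\alpha\ \ge\ -4R^6\Psi.
\end{align*}
On $\{\alpha=0\}$, both $\Psi$ and its derivatives vanish almost everywhere. Differentiating along the heat flow and using Gronwall's lemma, we get
\[
\E[\Psi((m+1)h,y+\sqrt h\,\sigma\xi)]\ge e^{-\gamma_m}\Psi(mh,y),\qquad\gamma_m:=4R^6\int_{mh}^{(m+1)h}\frac{dt}{\varrho(t)^2}.
\]
For $\mu\in\R^d$ and bounded $\varphi\ge0$, a Gaussian shift and the Cauchy--Schwarz inequality give $(\E[\varphi(\xi)])^2\le e^{|\mu|^2}\E[\varphi(\xi+\mu)^2]$. Hence
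\begin{equation}\label{barrier}
\E\big[\Psi^2\big((m+1)h,y+\sqrt h\,\sigma(\xi+\mu)\big)\big]\ge e^{-|\mu|^2-2\gamma_m}\Psi^2(mh,y).
\end{equation}

Let $S_m$ be the event that $|X^x_l-z_l|\le r$ for all $i\le l\le m$, and let $M_m=\one_{S_m}\Psi^2(mh,X^x_m-z_m)$. Since $\varrho\le r$, the indicator of $S_{m+1}$ in $M_{m+1}$ can be replaced by that of $S_m$. On $S_m$, the hypothesis applied to $(X^x_{[m]},z_{m+1},\dots,z_j)$ gives $X^x_{[m]}\in G^R_m$. We use \eqref{barrier} conditionally on $X^x_{[m]}$, with $\sigma=\sigma_m$ and
\[
\mu=h^{-1/2}\sigma_m^{-1}(hb_m-z_{m+1}+z_m).
\]
This yields
\[
\E[M_{m+1}]\ge\exp\big(-2\gamma_m-2R^4h-2R^2|z_{m+1}-z_m|^2/h\big)\E[M_m].
\]
Now $M_i=1$, and $M_j$ is at most the indicator of the event in the statement. The result follows from $r\le1$ and $\int_{ih}^{jh}\varrho^{-2}dt\le(j-i)h/r^2+2\log(r/s)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{string}]
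Write $Y$ as the affine interpolation of its endpoints plus its Schauder series. Level $l\ge0$ of this series consists of $2^l$ tents of height one, supported on the dyadic intervals of length $\tau_l=2^{-l}\tau$. Their coefficients $y_{l,q}$ are the midpoint deviations of $Y$, so $\E|y_{l,q}|^6\le B\tau_l^3$. The derivatives of the tents are orthogonal to each other and to constants, and have squared $L^2$ norm $4/\tau_l$.

Define $Z$ by keeping the affine part and the terms with $|y_{l,q}|>r_l$, where $r_l=0$ if $\tau_l>r^2$, and $r_l=(r/13)(\tau_l/r^2)^{1/8}$ otherwise. Then $\sup|Y-Z|\le\sum_lr_l\le r$, and
\[
I_r=\sum_{l,q}\frac4{\tau_l}|y_{l,q}|^2\one_{\{|y_{l,q}|>r_l\}}.
\]
Using second moments when $\tau_l>r^2$ and sixth moments otherwise, we get
\[
\E[I_r]\le4B\sum_{\tau_l>r^2}2^l+4B\sum_{\tau_l\le r^2}\frac{2^l\tau_l^2}{r_l^4}
\le\frac{CB\tau}{r^2}\Big(1+\sum_{\tau_l\le r^2}\Big(\frac{\tau_l}{r^2}\Big)^{1/2}\Big)\le\frac{CB\tau}{r^2}.
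\]
In particular, $Z$ is almost surely absolutely continuous.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{relu}]
After multiplying $f$ by a slowly varying cutoff and mollifying, we may assume that $f\in C_c^\infty(\R^n)$ is $(B+1/2)$-Lipschitz. Fourier inversion in polar coordinates gives
\[
f(x)=\int_{S^{n-1}}f_\theta(\theta\cdot x)\,d\theta,\qquad
f_\theta(s)=(2\pi)^{-n}\,\mathrm{Re}\int_0^\infty\widehat f(r\theta)e^{\mathrm irs}r^{n-1}dr.
\]
We have $f'_\theta(-\infty)=0$, and two integrations by parts show that $(1+s^2)|f_\theta''(s)|$ is bounded. Therefore
\[
\nabla f(x)=\int_{S^{n-1}}\int_\R\theta\,\one_{\{\theta\cdot x>s\}}f_\theta''(s)\,ds\,d\theta.
\]
We may suppose that $f\ne0$. Let $a$ be the total mass of $|f''_\theta(s)|\,ds\,d\theta$, and draw independent points $(\theta_m,s_m)$ from the normalized measure. Set
\[
\varphi_M(x)=f(0)+\frac aM\sum_{m=1}^M\mathrm{sign}\big(f''_{\theta_m}(s_m)\big)\big((\theta_m\cdot x-s_m)^+-(-s_m)^+\big).
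\]
The sets $\{(\theta,s):\theta\cdot x>s\}$, $x\in\R^n$, are half-spaces and form a Vapnik--Chervonenkis class. By the uniform law of large numbers, almost surely $\nabla\varphi_M\to\nabla f$ in $L^\infty(\R^n)$. Thus $\varphi_M-f$ vanishes at $0$ and its Lipschitz constant tends to zero. This proves the lemma for one hidden layer. Further hidden layers with identity weights and zero biases leave the function unchanged.
\end{proof}

\end{document}
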